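# Approximation thresholds of Optimal Channel Coding for pure states and for balls

Claude

*Autonomous unpublished manuscript*

## Contents

1. Channel Coding Function and tools
2. Pure quantum case
3. Ball case

# 1 Channel Coding Function and tools

We ask how well one can approximate, in polynomial time, the best success probability $S(W,k)$ for sending one of $k$ messages through a single unassisted use of a channel $W$. For classical channels the optimal ratio is $1-1/e$ [3]. For classical-quantum channels, the rounding of Fawzi, Seif and Szilágyi [7] either loses a logarithmic factor or sends fewer messages (see also [17]).

Fermé [9] ruled out an FPTAS in two cases: pure real states, and state spaces that are Euclidean balls. For balls the problem is to compute a core-radius $R_{k-1}$, and he also gave a PTAS. We determine the approximation threshold in both cases, with $k$ and the dimension part of the input. In the table, $\epsilon>0$ is any constant and $N$ is the input size.

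| | Earlier bound | This paper |
|---|---|---|
| Pure states, achievable ratio | logarithmic loss [7] | $\frac{64}{9\pi^2}-\epsilon$ |
| Pure real states, NP-hard ratio | above $1-\frac{0.057}{k}$ [9] | $\frac{64}{9\pi^2}+\epsilon$ |
| Balls, NP-hard ratio for $R_{k-1}$ | above $1-\frac1{4k^2}$ [9] | above $\sqrt{1-\frac{1-\epsilon}{k}}$, while $\sqrt{1-\frac1k}$ is achievable |
| Balls, time of a PTAS | about $N^{2/\epsilon}$, no FPTAS [9] | $N^{\Theta(1/\epsilon)}$ under randomized Gap-ETH |

The precise statements are Theorems 2.10 and 3.3. Since $\frac{64}{9\pi^2}\simeq0.7205>1-1/e$, pure-state channels can be approximated strictly better than classical ones if $P\ne NP$. The threshold for mixed states is not determined here.

## 1.1 Definitions and first properties

A channel is a family $(W_x)_{x\in X}$ of density operators on $\mathbb C^d$, with $|X|=n$. It is *pure* if $W_x=\psi_x\psi_x^\dagger$ for unit vectors $\psi_x$. Inputs of algorithms are rational.

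**Definition 1.1** (Channel Coding Function).

$$f_W(S):=\max\Big\{\sum_{x\in S}\mathrm{Tr}(\Lambda_xW_x):\Lambda_x\succcurlyeq0,\ \sum_{x\in S}\Lambda_x\preccurlyeq\mathbb 1\Big\},\qquad S(W,k):=\frac1k\max_{|S|\le k}f_W(S).$$

For weights $w\in\mathbb R_+^X$, we write $A_w:=\sum_xw_xW_x$. When $W$ is pure, $B_w$ is the matrix with columns $\sqrt{w_x}\psi_x$, so its trace norm is $\|B_w\|_1=\mathrm{Tr}\sqrt{A_w}$.

**Property 1.2.** Let $W$ be pure.

(1) If $w$ is supported on $S$, then $f_W(S)\ge2\,\mathrm{Tr}\sqrt{A_w}-\sum_xw_x$.

(2) Let $\Lambda_x\succcurlyeq0$ with $\sum_x\Lambda_x\preccurlyeq\mathbb 1$, and let $w_x=\mathrm{Tr}(\Lambda_xW_x)\in[0,1]$. There is a contraction $\Phi$ whose columns satisfy $\phi_x\phi_x^\dagger\preccurlyeq\Lambda_x$ and $\phi_x^\dagger\psi_x=\sqrt{w_x}$. In particular,
$$\sum_xw_x=\mathrm{Tr}(\Phi^\dagger B_w)\le\mathrm{Tr}\sqrt{A_w}.$$

*Proof.* (1) Take a contraction $\Phi$ with $\mathrm{Tr}(\Phi^\dagger B_w)=\|B_w\|_1$. The operators $\phi_x\phi_x^\dagger$ are feasible, and $|\phi_x^\dagger\psi_x|^2\ge2\sqrt{w_x}\,\mathrm{Re}(\phi_x^\dagger\psi_x)-w_x$. Sum over $x\in S$.

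(2) Take $\phi_x=\Lambda_x\psi_x/\sqrt{w_x}$, or $\phi_x=0$ if $w_x=0$. Cauchy–Schwarz gives $\phi_x\phi_x^\dagger\preccurlyeq\Lambda_x$, and so $\Phi\Phi^\dagger\preccurlyeq\mathbb 1$. □

We will handle square roots through determinants, using for $A\succcurlyeq0$ the identity

$$\mathrm{Tr}\sqrt A=\frac1\pi\int_0^\infty\ln\det(\mathbb 1+A/t^2)\,dt.\tag1$$

**Definition 1.3.** Let $\gamma:=\frac8{3\pi}$, and let $h$ be the binary entropy in nats. For $\tau\in[0,1]$ and $g>0$,

$$\chi(\tau):=\tau+(1-\tau)\ln(1-\tau),\qquad \ell(g):=\max_{0\le\tau\le1}\big(h(\tau)+\tau\ln g-\chi(\tau)\big).$$

**Property 1.4.** (1) $\chi$ is convex, $\chi(0)=0$ and $\chi(\tau)\le\tau^2$.

(2) $\ell\ge0$, the maximizer lies in $(0,1)$, and $\frac1\pi\int_0^\infty\ell(a/t^2)\,dt=\gamma\sqrt a$ for $a>0$.

*Proof.* (1) We have $\chi(\tau)=\sum_{i\ge2}\frac{\tau^i}{i(i-1)}$.

(2) The maximizer solves $g=\tau/(1-\tau)^2$, and then $\ell(g)=-2\ln(1-\tau)-\tau$. By scaling we may take $a=1$, so that $t=(1-\tau)/\sqrt\tau$. An integration by parts gives

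$$\int_0^\infty\ell(1/t^2)\,dt=\int_0^1\frac{1-\tau}{\sqrt\tau}\cdot\frac{1+\tau}{1-\tau}\,d\tau=\frac83.\qquad\square$$

*Remark.* $\gamma$ is the mean of the square root under the Marchenko–Pastur law. Its square appears in Montanaro's bound for discriminating $d$ random states in dimension $d$ [15], and in the little Grothendieck problem over the orthogonal group [2].

## 1.2 Label Cover

Both of our reductions start from the following problem.

**Problem:** *LabelCover*$(\delta)$

**Instance:** A simple bipartite graph $(V_1,V_2,E)$ with all degrees equal to $D$ on $V_1$ and to $q$ on $V_2$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling $\sigma$ satisfies $e=(u,v)\in V_1\times V_2$ if $\pi_e(\sigma(u))=\sigma(v)$.

**Question:** Does some labeling satisfy all edges, or does every labeling satisfy at most a fraction $\delta$ of them?

**Theorem 1.5.** Let $\delta>0$.

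(1) ([1, 8, 19]) *LabelCover*$(\delta)$ is NP-hard, with $D$, $q$ and $|\Sigma|$ depending only on $\delta$.

(2) ([13], Theorem 9 and Appendix A) Under randomized Gap-ETH, it cannot be solved in time $T(k)N^{o(k)}$ for any function $T$. Here $k=|V_1|$, and $D$ and $|\Sigma|$ may grow.

Randomized Gap-ETH is the hypothesis that, for some $c>0$, no randomized algorithm running in time subexponential in the number of variables tells satisfiable 3-SAT formulas from those that are not $(1-c)$-satisfiable.

For $0<\eta<1/4$, call an instance *$\eta$-sound* if every labeling satisfies at most a fraction $\eta^7/4$ of the edges. For $\mathcal B\subseteq V_2\times\Sigma$ and $u\in V_1$, let

$$\theta_{\mathcal B}(u):=\frac1D\max_{a\in\Sigma}\big|\{e=(u,v):(v,\pi_e(a))\in\mathcal B\}\big|.$$

The next lemma is the usual list-decoding argument (see [8]).

**Lemma 1.6.** In an $\eta$-sound instance, $|\mathcal B|\le|V_2|/\eta$ implies $\sum_u\theta_{\mathcal B}(u)\le\eta^3|V_1|$.

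*Proof.* Let $\bar\theta$ be the average of $\theta_{\mathcal B}$. Give each $u$ a maximizing label. Give each $v$ a uniform label from its list $\{b:(v,b)\in\mathcal B\}$, or any label if the list is empty. At most a fraction $\eta^3/2$ of the lists are longer than $2/\eta^4$, and they receive the same fraction of the edges. The expected fraction of satisfied edges is therefore at least $(\bar\theta-\eta^3/2)\eta^4/2$. It is at most $\eta^7/4$, so $\bar\theta\le\eta^3$. □

# 2 Pure quantum case

## 2.1 Efficient approximation

**Definition 2.1** (Relaxation).

$$\mathrm{SDP}(W,k):=\frac1k\max\Big\{\sum_{x\in X}\mathrm{Tr}(\Lambda_xW_x):\Lambda_x\succcurlyeq0,\ \sum_x\Lambda_x\preccurlyeq\mathbb 1,\ \sum_x\mathrm{Tr}\Lambda_x\le k\Big\}.$$

We round this program with a determinantal point process. Determinantal rounding is a known technique in experimental design [16], where $\mathrm{Tr}\sqrt{A_w}$ has also been treated as a submodular objective, with ratio $1-1/e$ [20].

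For a Hermitian $n\times n$ matrix $0\preccurlyeq K\preccurlyeq\mathbb 1$, a random set $S\sim\mathrm{DPP}(K)$ satisfies $\mathbb P(J\subseteq S)=\det K_J$ for all $J$, where $K_J$ is the principal submatrix. We use the following standard facts (see [11]).

- $S$ can be sampled in polynomial time.
- $|S|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $K$.
- $\mathbb E\prod_{x\in S}z_x=\det(\mathbb 1+KZ)$, where $Z=\mathrm{diag}(z_x-1)$.
- If $K\prec\mathbb 1$, then $\mathbb P(S=J)=\det(\mathbb 1-K)\det L_J$, where $L=K(\mathbb 1-K)^{-1}$.

**Algorithm 1:** Determinantal rounding

*Input:* A pure channel $W$ and an integer $k$. *Output:* A set $S'\subseteq X$ with $|S'|\le k$.

1. Solve the relaxation. Form $w$ and $\Phi$ as in Property 1.2(2).
2. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Phi^\dagger\Phi$.
3. Write $B_w^\dagger B_w=\sum_i\beta_i^2\xi_i\xi_i^\dagger$, with $(\xi_i)$ orthonormal and $\beta_1\ge\dots\ge\beta_n\ge0$.
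4. Sample $S\sim\mathrm{DPP}(K)$, where $K=\sum_i\lambda_i\xi_i\xi_i^\dagger$.
5. If $|S|\le k$, return $S$. Otherwise compute an optimal measurement for $S$, and return the $k$ inputs that it decodes best.

**Theorem 2.2.** For every pure channel, real or complex, and every $k$,

$$\Big(\gamma^2-\frac1{2\sqrt k}\Big)\mathrm{SDP}(W,k)\le\frac{\mathbb Ef_W(S')}k\le S(W,k)\le\mathrm{SDP}(W,k).$$

The proof needs two lemmas. The first says that replacing part of a determinantal process by Poisson noise can only decrease an expected log-determinant. We identify sets with their indicator vectors, and write $\mathrm{Poi}_y$ for the law of independent Poisson variables with means $y_x$. Superpositions of the two kinds of process occur in [18], and semidefinite second differences were used for Poisson rounding in [6].

**Lemma 2.3** (Comparison). Let $a_1,\dots,a_n$ be vectors, and for $T\in\mathbb N^n$ let $F(T)=\ln\det(\mathbb 1+\sum_xT_xa_xa_x^\dagger)$. Let $0\preccurlyeq K_0\preccurlyeq K\preccurlyeq\mathbb 1$, and let $y$ be the diagonal of $K-K_0$. If $S\sim\mathrm{DPP}(K)$, $J\sim\mathrm{DPP}(K_0)$ and $Y\sim\mathrm{Poi}_y$ are independent, then
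$$\mathbb EF(S)\ge\mathbb EF(J+Y).$$

*Proof.* We first show that the matrix

$$C(T)_{xx'}:=F(T+1_x)+F(T+1_{x'})-F(T)-F(T+1_x+1_{x'})$$

is positive semidefinite. Put $g_{xx'}=a_x^\dagger(\mathbb 1+\sum_jT_ja_ja_j^\dagger)^{-1}a_{x'}$ and $c_{xx'}=g_{xx'}/\sqrt{(1+g_{xx})(1+g_{x'x'})}$. The matrix determinant lemma gives, including when $x=x'$,

$$C(T)_{xx'}=-\ln(1-|c_{xx'}|^2)=\sum_{j\ge1}\frac{|c_{xx'}|^{2j}}j.$$

Both $c$ and $\bar c$ are positive semidefinite, so $C(T)\succcurlyeq0$ by the Schur product theorem.

We now interpolate. Let $\Delta=K-K_0$ and $K_s=K_0+s\Delta$ for $s\in[0,1]$. Let $T^{(s)}$ be the sum of independent samples of $\mathrm{DPP}(K_s)$ and $\mathrm{Poi}_{(1-s)y}$. Its generating function is

$$G_s(z)=\det(\mathbb 1+K_sZ)\exp\big((1-s)\mathrm{Tr}(\Delta Z)\big).$$

Let $R=\sqrt{K_s}$, with columns $r_x$. For $Z$ near $0$ we have $(\mathbb 1+K_sZ)^{-1}=\mathbb 1-R(\mathbb 1+RZR)^{-1}RZ$ and $\det(\mathbb 1+K_sZ)=\det(\mathbb 1+RZR)$. Hence

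$$\partial_sG_s=G_s\,\mathrm{Tr}\big(\Delta Z[(\mathbb 1+K_sZ)^{-1}-\mathbb 1]\big)=-\mathrm{Tr}(\Delta Z\,M(z)\,Z),\tag2$$

where

$$M(z):=\exp\big((1-s)\mathrm{Tr}(\Delta Z)\big)\;R\;\mathrm{adj}\Big(\mathbb 1-K_s+\sum_xz_xr_xr_x^\dagger\Big)R.$$

The two ends of (2) are entire in $z$, so they agree everywhere.

For any matrix $A$ and vector $\omega$, we have $\omega^\dagger\mathrm{adj}(A)\omega=\det(A+\omega\omega^\dagger)-\det A$. Take $A=\mathbb 1-K_s+\sum_xz_xr_xr_x^\dagger$, and write $\mathbb 1-K_s$ as a sum of positive rank-one matrices. By Cauchy–Binet, this difference is a polynomial in $z$ with nonnegative coefficients. The exponential factor has nonnegative coefficients too. Thus $M(z)=\sum_TM_Tz^T$ with every $M_T\succcurlyeq0$, where $z^T=\prod_xz_x^{T_x}$.

Apply to (2) the linear map $z^T\mapsto F(T)$, which sends $z^T(z_x-1)(z_{x'}-1)$ to $-C(T)_{xx'}$. All the series converge uniformly in $s$, because their coefficients decay factorially and $F$ grows at most linearly. We obtain

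$$\frac d{ds}\mathbb EF(T^{(s)})=\sum_T\sum_{x,x'}\Delta_{xx'}\,\overline{(M_T)_{xx'}}\,C(T)_{xx'}.$$

Each inner sum adds up the entries of a Schur product of positive semidefinite matrices, so it is nonnegative. Comparing $s=0$ with $s=1$ proves the lemma. □

**Lemma 2.4** (Rounding). Let $B$ have columns $b_x$, and write $B^\dagger B=\sum_i\beta_i^2\xi_i\xi_i^\dagger$ with $(\xi_i)$ an orthonormal basis and $\beta_i\ge0$. Let $K=\sum_i\lambda_i\xi_i\xi_i^\dagger$ with $\lambda_i\in[0,1]$, and let $p_x=K_{xx}$. For $S\sim\mathrm{DPP}(K)$,

$$\mathbb E\,\mathrm{Tr}\sqrt{\sum_{x\in S}\frac{b_xb_x^\dagger}{p_x}}\ \ge\ \gamma\sum_i\beta_i\sqrt{\lambda_i}.$$

*Proof.* The left side depends on $B$ only through $B^\dagger B$. It is continuous in $(\beta,\lambda)$: a set of probability $\mu$ has $p_x\ge\mu$ for all its elements, so it contributes at most $\sqrt\mu\sum_x\|b_x\|$. We may therefore assume that all $\beta_i$ and $\lambda_i$ are positive.

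Fix $t>0$ and put $\Gamma=B^\dagger B/t^2$. Define $F$ as in Lemma 2.3 with $a_x=b_x/(t\sqrt{p_x})$, so that

$$\exp F(T)=\sum_J\det\Gamma_J\prod_{x\in J}\frac{T_x}{p_x}.\tag3$$

Let $g_i=\beta_i^2/(\lambda_it^2)$, let $\tau_i\in(0,1)$ attain $\ell(g_i)$, and let $\kappa_i=\lambda_i\tau_i$. Put $K_0=\sum_i\kappa_i\xi_i\xi_i^\dagger$ and $L=K_0(\mathbb 1-K_0)^{-1}$. Take $J$, $Y$ and $y$ as in Lemma 2.3, and note that all $y_x>0$. With $T=J+Y$, the pair $(J,T)$ has law

$$\mu(J,T)=\det(\mathbb 1-K_0)\,\det L_J\;\mathrm{Poi}_y(T)\prod_{x\in J}\frac{T_x}{y_x}.$$

By (3), the following is a probability law with the same support:

$$\nu(J,T)=\exp(-F(T))\,\det\Gamma_J\;\mathrm{Poi}_p(T)\prod_{x\in J}\frac{T_x}{p_x}.$$

We expand the inequality $\mathbb E_\mu\ln(\mu/\nu)\ge0$, using $\mathbb ET_x=p_x$ and $\mathbb P(x\in J)=p_x-y_x$. This gives

$$\mathbb EF(T)\ge\mathbb E\ln\frac{\det\Gamma_J}{\det L_J}+\sum_xy_x\ln\frac{p_x}{y_x}-\sum_i\big(\kappa_i+\ln(1-\kappa_i)\big).\tag4$$

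For the first term, let $\Xi$ be the unitary matrix with columns $\xi_i$. Give each pair $(I,J)$ with $|I|=|J|$ the probability

$$\det(\mathbb 1-K_0)\,|\det\Xi_{J,I}|^2\prod_{i\in I}\frac{\kappa_i}{1-\kappa_i}.$$

By Cauchy–Binet, $J$ has law $\mathrm{DPP}(K_0)$, we have $\mathbb P(i\in I)=\kappa_i$, and

$$\frac{\det\Gamma_J}{\det L_J}=\mathbb E\Big[\prod_{i\in I}\frac{g_i(1-\kappa_i)}{\tau_i}\ \Big|\ J\Big].$$

By Jensen's inequality, the first term of (4) is at least $\sum_i\kappa_i\ln\frac{g_i(1-\kappa_i)}{\tau_i}$.

For the second term, we have $p_x=\sum_i|\Xi_{xi}|^2\lambda_i$ and $y_x=\sum_i|\Xi_{xi}|^2\lambda_i(1-\tau_i)$. The function $y\ln(p/y)$ is jointly concave, and the matrix $(|\Xi_{xi}|^2)$ is doubly stochastic. So this term is at least $-\sum_i\lambda_i(1-\tau_i)\ln(1-\tau_i)$.

Combining these bounds with Lemma 2.3 and $\chi(\lambda_i\tau_i)\le\lambda_i\chi(\tau_i)$, we get

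$$\mathbb EF(S)\ge\sum_i\Big(\lambda_ih(\tau_i)+\lambda_i\tau_i\ln g_i-\chi(\kappa_i)\Big)\ge\sum_i\lambda_i\,\ell\Big(\frac{\beta_i^2}{\lambda_it^2}\Big).$$

The law of $S$ does not depend on $t$. We integrate over $t$ and conclude with (1) and Property 1.4. □

*Proof of Theorem 2.2.* By Property 1.2(2), every set of at most $k$ inputs has an optimal measurement of the form $(\phi_x\phi_x^\dagger)$, whose total trace is at most $k$. This gives the last inequality. The middle one is immediate.

Let $v=\sum_xw_x=k\,\mathrm{SDP}(W,k)$. In the algorithm, $\lambda_i\in[0,1]$ and $\sum_i\lambda_i\le\sum_x\mathrm{Tr}\Lambda_x\le k$. Von Neumann's trace inequality gives
$$v=\mathrm{Tr}(\Phi^\dagger B_w)\le\sum_i\beta_i\sqrt{\lambda_i}.$$
Apply Property 1.2(1) with the weights $\gamma^2w_x/p_x$ on $S$, and then Lemma 2.4:

$$\mathbb Ef_W(S)\ge2\gamma^2\sum_i\beta_i\sqrt{\lambda_i}-\gamma^2\sum_xw_x\ge\gamma^2v.$$

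If $|S|>k$, then $f_W(S)\le\frac{|S|}kf_W(S')$. Since $f_W(S')\le v$, in all cases $f_W(S)\le f_W(S')+\frac vk(|S|-k)_+$. The mean and the variance of $|S|$ are at most $k$, so
$$\mathbb E(|S|-k)_+\le\tfrac12\,\mathbb E\big||S|-\mathbb E|S|\big|\le\tfrac12\sqrt k.$$
The first inequality follows. □

*Remark.* The meta-converse, which bounds coding with non-signaling assistance [17], replaces our trace constraint by $\Lambda_x\preccurlyeq p_x\mathbb 1$ with $\sum_xp_x=k$. By Property 1.2(2), its value is at most $\mathrm{SDP}(W,k)$. So this assistance multiplies the success probability of a pure channel by at most $(\gamma^2-\frac1{2\sqrt k})^{-1}$.

## 2.2 NP-hardness and inapproximability

**Theorem 2.5.** For every $\epsilon\in(0,1-\gamma^2)$, the following promise problem is NP-hard.

**Problem:** *GapPureRealChannelCoding*

**Instance:** A pure channel $W$ given by real rational unit vectors, and an integer $k$.

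**Question:** Is $S(W,k)=1$, or is $S(W,k)\le\gamma^2+\epsilon$?

Label Cover was used for a geometric selection problem, that of maximum volume, in [5]. In our reduction each label selects a rotation. Consistent labels produce an orthonormal basis, and inconsistent labels produce vectors that are no easier to discriminate than random ones.

**The reduction.** Fix $\eta$ and take an instance from Theorem 1.5(1) with $\delta=\eta^7/4$. Number the edges at each vertex. Let $r$ be a large constant, and put
$$m=qr,\qquad k=r|E|=m|V_2|.$$
We work in $\mathbb R^{E\times[r]}=\bigoplus_{v\in V_2}\mathcal H_v$, where $\mathcal H_v\cong\mathbb R^m$ is spanned by the vectors $|e,l\rangle$ with $e\ni v$.

Rational matrices are dense in each orthogonal group, as one sees by approximating reflections. By approximating the discrete cosine transform, we get a rational orthogonal $D\times D$ matrix $H$ whose squared entries are at most $3/D$. At each $u\in V_1$, we index its columns by the edges at $u$.

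Given orthogonal matrices $O_{v,b}$ on $\mathcal H_v$, for $v\in V_2$ and $b\in\Sigma$, the channel has inputs $X=V_1\times\Sigma\times[D]\times[r]$ and states

$$\psi_{u,a,i,l}:=\sum_{e=(u,v)}H_{i,e}\;O_{v,\pi_e(a)}|e,l\rangle.\tag5$$

For fixed $(u,a)$, these $Dr$ vectors are orthonormal.

We first study the *independent model*, in which the $O_{v,b}$ are independent and Haar distributed. The randomness is removed in Lemma 2.8.

**Lemma 2.6** (Volumes). Suppose the instance is $\eta$-sound and $r$ is large enough in terms of $\eta$. In the independent model, the Gram matrix $G_J$ of any set $J$ of $j\le k$ inputs satisfies
$$\mathbb E\det G_J\le\exp\big(-k\chi(j/k)+9\eta k\big).$$

*Proof.* Lift the states to the deterministic unit vectors

$$\hat\psi_{u,a,i,l}=\sum_{e\ni u}H_{i,e}\,|e,l,\pi_e(a)\rangle\in\mathbb R^{E\times[r]\times\Sigma}.$$

Let $c_I$, for $I\subseteq E\times[r]\times\Sigma$ with $|I|=j$, be the coordinates of $\bigwedge_{x\in J}\hat\psi_x$. For $e=(u,v)$, put $o_{e,l,b}=O_{v,b}|e,l\rangle$. Then

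$$\det G_J=\Big\|\sum_Ic_I\bigwedge_{\iota\in I}o_\iota\Big\|^2.$$

Changing the sign of one column $o_\iota$ preserves the joint law, so the cross terms have mean zero.

Let $n_{v,b}$ count the triples $(e,l,b)\in I$ with $e\ni v$, and let $n_v=\sum_bn_{v,b}$. A set $I$ contributes only if all $n_v\le m$, and we keep only such sets. Write $(m)_s=m(m-1)\cdots(m-s+1)$.

The exterior product of $s$ Haar columns has $\binom ms$ coordinates, which have equal second moments in any orthonormal basis. Adjoining these columns to $s'$ fixed vectors therefore multiplies the squared volume, on average, by $\binom{m-s'}s/\binom ms=(m-s')_s/(m)_s$. It follows that

$$\mathbb E\det G_J=\sum_Ic_I^2\prod_v\frac{(m)_{n_v}}{\prod_b(m)_{n_{v,b}}}.$$

Comparing $\sum_{i<s}\ln(1-i/m)$ with an integral gives, for $0\le s\le m$,

$$-m\chi(s/m)\le\ln\frac{(m)_s}{m^s}\le-m\chi(s/m)+1+\ln m.$$

We use the convexity of $\chi$ for the numerators, and $\chi(\tau)\le\tau^2$ for the denominators:

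$$\mathbb E\det G_J\le\exp\Big(-k\chi(j/k)+\frac km(1+\ln m)\Big)\sum_Ic_I^2\exp\Big(\sum_{v,b}\frac{n_{v,b}^2}m\Big).\tag6$$

Group the sets $I$ according to $\mathcal B=\{(v,b):n_{v,b}\ge\eta m\}$. There are at most $2^{|\Sigma|k/m}$ groups. Fix one of them. Each $v$ has at most $1/\eta$ labels in $\mathcal B$, so Lemma 1.6 applies.

Call $u$ *bad* if $\theta_{\mathcal B}(u)>\eta$. At most a fraction $\eta^2$ of $V_1$ is bad. Consider the triples $(e,l,b)$ with $e=(u,v)$ and $(v,b)\in\mathcal B$. At most $\eta^2|E|\cdot r/\eta=\eta k$ of them have $u$ bad. Let $\mathcal C$ be the set of the others. Every $I$ in the group satisfies

$$\sum_{v,b}\frac{n_{v,b}^2}m\le\eta j+\sum_{(v,b)\in\mathcal B}n_{v,b}\le2\eta k+|I\cap\mathcal C|.$$

Each $\hat\psi_x$ has at most $\eta D$ nonzero coordinates in $\mathcal C$, so its squared norm on $\mathcal C$ is at most $3\eta$. Multiply the coordinates in $\mathcal C$ by $\exp(1/2)$, and apply Hadamard's inequality to the rescaled vectors:

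$$\sum_Ic_I^2\exp|I\cap\mathcal C|\le(1+6\eta)^j\le\exp(6\eta k).$$

The sum over $I$ in (6) is thus at most $2^{|\Sigma|k/m}\exp(8\eta k)$. It remains to take $r$ so large that $1+\ln m+|\Sigma|\le\eta m$. □

**Lemma 2.7.** Under the same assumptions, every $w\in\mathbb R_+^X$ with at most $k$ nonzero entries satisfies
$$\mathbb E\,\mathrm{Tr}\sqrt{A_w}\le(\gamma+3\sqrt\eta)\sqrt{k\textstyle\sum_xw_x}.$$

*Proof.* By homogeneity, assume $\sum_xw_x=k$. Maclaurin's inequality gives $\sum_{|J|=j}\prod_{x\in J}w_x\le\binom kj\le\exp(kh(j/k))$. By Lemma 2.6 and the definition of $\ell$,

$$\mathbb E\det(\mathbb 1+A_w/t^2)=\sum_J\mathbb E\det G_J\prod_{x\in J}\frac{w_x}{t^2}\le(k+1)\exp\big(k\ell(1/t^2)+9\eta k\big).$$

Since $k\ge r$ is large, Jensen's inequality gives $\mathbb E\ln\det(\mathbb 1+A_w/t^2)\le k(\ell(1/t^2)+10\eta)$. We use this bound in (1) for $t\le(10\eta)^{-1/2}$. For larger $t$ we use $\ln\det(\mathbb 1+A_w/t^2)\le k/t^2$. The total is at most $k(\gamma+\frac2\pi\sqrt{10\eta})\le k(\gamma+3\sqrt\eta)$. □

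**Lemma 2.8** (Derandomization). For every fixed $r$ large enough in terms of $\eta$, one can compute in deterministic polynomial time rational orthogonal matrices $O_{v,b}$ such that

$$\mathrm{Tr}\sqrt{A_w}\le\mathbb E\,\mathrm{Tr}\sqrt{A_w}+3\eta k\qquad\text{for all }w\in[0,1]^X,$$

where the expectation is taken in the independent model.

The proof uses concentration of the Haar measure.

**Theorem 2.9** ([14], Theorem 5.17). There is an absolute constant $c>0$ with the following property. Let $m\ge3$, and let $\varphi$ be a real function of independent Haar matrices in $SO(m)$ that is $L$-Lipschitz for the Frobenius norm on tuples. Then $\mathbb P(|\varphi-\mathbb E\varphi|\ge s)\le2\exp(-cms^2/L^2)$.

*Proof of Lemma 2.8.* In this proof, constants may depend on $\eta$, but not on $r$ or on the instance.

For fixed $(u,a)$, the states (5) are orthonormal and lie in $\bigoplus_{v\sim u}\mathcal H_v$. Hence $0\preccurlyeq A_w\preccurlyeq q|\Sigma|\mathbb 1$. Choose a polynomial $Q$ that is within $\eta$ of the square root on $[0,q|\Sigma|]$. With $\Pi_v$ the projector on $\mathcal H_v$, put

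$$\varphi_v(O,w):=\frac1m\mathrm{Tr}\big(\Pi_vQ(A_w)\big).$$

We have $\mathrm{Tr}\,Q(A_w)=m\sum_v\varphi_v$, and the space has dimension $k$. So it suffices to obtain $\varphi_v(O,w)\le\mathbb E\varphi_v(\cdot,w)+\eta$ for all $v$ and $w$.

The block $(v,v')$ of $A_w$ is the sum, over $a$, $i$ and pairs of edges $e=(u,v)$, $e'=(u,v')$, of

$$H_{i,e}H_{i,e'}\;O_{v,\pi_e(a)}\Big(\sum_lw_{u,a,i,l}\,|e,l\rangle\langle e',l|\Big)O_{v',\pi_{e'}(a)}^\dagger.$$

Thus $\varphi_v$ is a linear combination, with bounded coefficients, of $O(1)$ normalized traces of products of $O(1)$ contractions. This has three consequences.

- It depends only on the ball of radius $2\deg Q$ around $v$ in the graph, and so on $O(1)$ matrices and $O(r)$ weights.
- It is $O(r^{-1/2})$-Lipschitz in the matrices, for the Frobenius norm.
- It is $O(1)$-Lipschitz in $w$, for the supremum norm.

Color $V_2$ greedily with $O(1)$ colors, so that distinct vertices at distance at most $4\deg Q$ get different colors. Draw one Haar matrix for each pair (color, label), and use it as $O_{v,b}$ at all vertices of that color. The colors within a ball are distinct, so each $\varphi_v$ has the same law as in the independent model. Moreover, there are only $O(1)$ possible types of balls, where a type records the graph, the edge numberings, the constraints and the colors.

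Fix a type and its weights. Conditionally on the determinants of the matrices, Theorem 2.9 applies. Negating one column moves a matrix by $2$ in Frobenius norm, so the conditional means differ by $O(r^{-1/2})$. For large $r$, the probability that $\varphi_v$ exceeds its mean by $\eta/4$ is therefore $\exp(-\Omega(r^2))$.

Take a union bound over all types, and over a grid of weights with small constant mesh, which has $\exp(O(r))$ points. For large $r$, we get a family of matrices whose excess is at most $\eta/2$ for all types and all weights. A close enough rational orthogonal family has excess at most $\eta$. This family has constant size and does not depend on the instance, so it can be built into the reduction. □

*Proof of Theorem 2.5.* We use the channel (5) with the matrices of Lemma 2.8.

Suppose that $\sigma$ satisfies every edge. The $k$ vectors $\psi_{u,\sigma(u),i,l}$ are the images of the orthonormal vectors $\sum_{e\ni u}H_{i,e}|e,l\rangle$ under the orthogonal map $\bigoplus_vO_{v,\sigma(v)}$. Hence $S(W,k)=1$.

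Suppose now that the instance is $\eta$-sound, and let $s=S(W,k)\le1$. Apply Property 1.2(2) to an optimal code. We get $w\in[0,1]^X$, with at most $k$ nonzero entries, such that $sk=\sum_xw_x\le\mathrm{Tr}\sqrt{A_w}$. Lemmas 2.7 and 2.8 give

$$s\le(\gamma+3\sqrt\eta)\sqrt s+3\eta\le\frac{\gamma^2+s}2+6\sqrt\eta.$$

So $s\le\gamma^2+12\sqrt\eta$, and we choose $\eta\le(\epsilon/12)^2$. □

**Theorem 2.10** (Channel Coding for Pure States). Fix $\epsilon>0$. For pure channels, $S(W,k)$ can be approximated within a factor $\frac{64}{9\pi^2}-\epsilon$ in deterministic polynomial time. A code achieving this ratio in expectation can be found in randomized polynomial time. Approximation within a factor $\frac{64}{9\pi^2}+\epsilon$ is NP-hard, even for real states.

*Proof.* If $k\le1/\epsilon^2$, enumerate all codes. Otherwise use Theorem 2.2, whose left side is the deterministic estimate. Semidefinite programs and spectral decompositions are computed with exponentially small error, which is absorbed in $\epsilon$ because $S(W,k)\ge1/k$. The hardness follows from Theorem 2.5. □

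# 3 Ball case

When the state space is a Euclidean unit ball, a channel is a finite set $P$ of points of that ball. Let $R(S)$ be the radius of the minimum enclosing ball (MEB) of $S$, and let $R_{k-1}(P):=\max_{S\subseteq P,\,|S|\le k}R(S)$. It is shown in [9] that

$$S(W,k)=\frac{1+R_{k-1}(P)}k.$$

The center of the MEB is a convex combination of the points on its boundary (see [4]). This gives the classical formula

$$R(S)^2=\max_\alpha\Big(\sum_{p\in S}\alpha_p\|p\|^2-\Big\|\sum_{p\in S}\alpha_pp\Big\|^2\Big),\tag7$$

where $\alpha$ ranges over the probability distributions on $S$. Indeed, a variance is at most the mean squared distance to the center, and the convex combination above gives equality.

## 3.1 Efficient approximation

The inequality $R_{k-1}(P)\ge\sqrt{1-1/k}\,R(P)$ follows from a theorem of Henk [10] (see also [4]). The standard derandomization of Maurey's sampling argument makes it constructive. We include the argument because this is the ratio that our hardness result matches.

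**Property 3.1.** One can find in polynomial time a set $S\subseteq P$ with $|S|\le k$ and $R(S)\ge\sqrt{1-1/k}\,R(P)$.

*Proof.* Compute the MEB of $P$ by convex quadratic programming [12], and move its center to $0$. The convex hull of its boundary points contains $0$. So we can successively choose boundary points $p_1,\dots,p_k\in P$, possibly with repetitions, such that $\langle p_j,p_1+\dots+p_{j-1}\rangle\le0$. Then $\|\sum_jp_j\|^2\le kR(P)^2$. Apply (7) to their empirical distribution. □

## 3.2 NP-hardness and inapproximability

**Theorem 3.2.** For every $\epsilon\in(0,1)$, the following promise problem is NP-hard. Under randomized Gap-ETH, it cannot be solved in time $T(k)N^{o(k)}$ for any function $T$.

**Problem:** *GapBallChannelCoding*

**Instance:** A finite set $P$ of rational points with a common norm $\rho\in[\frac12,1]$, and an integer $k$.

**Question:** Is $R_{k-1}(P)=\rho$, or is $R_{k-1}(P)\le\rho\sqrt{1-\frac{1-\epsilon}k}$?

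*Proof.* Take a rational $\eta\le\epsilon/8$ and an instance of *LabelCover*$(\eta^7/4)$. Put $k=|V_1|$, which we may assume to be at least $2$. Choose a rational $\zeta$ with $\eta D\le\zeta^2\le2\eta D$. For $(u,a)\in V_1\times\Sigma$, define a point of $\mathbb R^{E\times\Sigma}\oplus\mathbb R^{V_1}$ by

$$p^{u,a}:=\sum_{e=(u,v)}\Big(|e,\pi_e(a)\rangle-\frac1q\sum_{e'\ni v}|e',\pi_e(a)\rangle\Big)\ \oplus\ \zeta\Big(|u\rangle-\frac1k\sum_{u'}|u'\rangle\Big).$$

All these points have squared norm
$$\rho^2=D(1-1/q)+\zeta^2(1-1/k)\le(1+2\eta)D.$$
A final rational rescaling puts $\rho$ in $[\frac12,1]$, and we ignore it below. The reduction runs in polynomial time even when $D$ and $|\Sigma|$ grow, and it keeps the parameter $k$. Both claims will thus follow from Theorem 1.5.

Suppose that $\sigma$ satisfies every edge. Then $\sum_up^{u,\sigma(u)}=0$, and (7) gives $R_{k-1}(P)=\rho$.

Suppose now that the instance is $\eta$-sound. Let $\alpha$ be a distribution on at most $k$ pairs $(u,a)$. Write $z=\sum\alpha_{u,a}p^{u,a}=z'\oplus z''$ and $\alpha_u=\sum_a\alpha_{u,a}$. We claim that

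$$\|z\|^2\ge(1-6\eta)\frac Dk.\tag8$$

*Case 1: $\sum_u\alpha_u^2>\frac2{\eta k}$.* Then $\|z''\|^2=\zeta^2(\sum_u\alpha_u^2-\frac1k)\ge D/k$.

*Case 2: $\sum_u\alpha_u^2\le\frac2{\eta k}$.* For $e=(u,v)$, put $\mu_{e,b}=\sum_{a:\pi_e(a)=b}\alpha_{u,a}$, so that

$$z'_{e,b}=\mu_{e,b}-\frac1q\sum_{e'\ni v}\mu_{e',b}.$$

Call $(e,b)$ *active* if $\mu_{e,b}>0$. There are at most $Dk=q|V_2|$ active pairs. Let $\mathcal B$ be the set of $(v,b)$ such that at least $\eta q$ pairs $(e,b)$ with $e\ni v$ are active. Then $|\mathcal B|\le|V_2|/\eta$. By Cauchy–Schwarz, $\theta_{\mathcal B}\le1$ and Lemma 1.6,

$$\sum_u\alpha_u\theta_{\mathcal B}(u)\le\sqrt{\frac2{\eta k}\cdot\eta^3k}\le2\eta.$$

Let $\mathcal T$ be the set of active pairs $(e,b)$, with $e=(u,v)$, such that $(v,b)\notin\mathcal B$. The last bound gives $\sum_{\mathcal T}\mu_{e,b}\ge(1-2\eta)D$. Each $(v,b)\notin\mathcal B$ has fewer than $\eta q$ active pairs, so

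$$\sum_{\mathcal T}z'_{e,b}\ge(1-\eta)\sum_{\mathcal T}\mu_{e,b}\ge(1-3\eta)D.$$

Since $|\mathcal T|\le Dk$, Cauchy–Schwarz gives $\|z'\|^2\ge(1-3\eta)^2D/k$. This proves (8).

Finally, (8) implies $\|z\|^2\ge(1-8\eta)\rho^2/k$ for every such $\alpha$. By (7), $R_{k-1}(P)^2\le\rho^2(1-\frac{1-\epsilon}k)$. □

We obtain the sharp form of Theorems 3.31 and 3.33 of [9].

**Theorem 3.3** (Channel Coding for Balls).

(1) $R_{k-1}(P)$ can be approximated in polynomial time within a factor $\sqrt{1-1/k}$. For every fixed $\epsilon\in(0,1)$, approximation within a factor larger than $\sqrt{1-(1-\epsilon)/k}$ is NP-hard.

(2) $S(W,k)$ can be approximated within a factor $1-\epsilon$ in time $N^{1/(2\epsilon)+O(1)}$. Under randomized Gap-ETH, no approximation scheme runs in time $T(\epsilon)N^{o(1/\epsilon)}$, for any function $T$. In particular, under this hypothesis there is no EPTAS.

*Proof.* (1) Combine Property 3.1, the inequality $R_{k-1}(P)\le R(P)$, and Theorem 3.2.

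(2) If $k\ge1+\frac1{2\epsilon}$, then $\sqrt{1-1/k}\ge1-\epsilon$ and Property 3.1 suffices. Otherwise we enumerate all sets of at most $k$ points.

For the lower bound, apply Theorem 3.2 with its parameter equal to $\frac12$. The values of $S(W,k)$ in the two cases have ratio at most
$$1-\frac\rho{1+\rho}\cdot\frac1{4k}\le1-\frac1{12k}.$$
A scheme run with $\epsilon=\frac1{13k}$ would separate them in time $T(\frac1{13k})N^{o(k)}$, which contradicts Theorem 3.2. □
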